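\documentclass[aps,prx,reprint,amsmath,amssymb,floatfix,nofootinbib]{revtex4-2}
\usepackage[colorlinks]{hyperref}
\DeclareMathOperator{\str}{str}
\DeclareMathOperator{\sdet}{sdet}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\disc}{disc}
\newcommand{\lB}{\lambda_\text{B}}
\newcommand{\lF}{\lambda_\text{F}}

\begin{document}

\title{Density of scattering resonances from a logarithmic singularity of the sigma model}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A disordered sample attached to a lead has resonances with random widths. Using Fourier analysis on the manifold of the supersymmetric nonlinear sigma model, Kurilov and Ostrovsky expressed the distribution of these widths as an integral over two or three real variables. We derive the same formula without Fourier analysis. The density of resonances is the coefficient of a logarithmic divergence in the mean square of a resolvent trace, and this coefficient follows from an elementary integral over an ordinary hyperboloid. As in the original work, the sigma-model description is taken as given. We also assume the usual smoothness and decay of its partition function and the absence of accidental degeneracies. One argument covers the three Wigner-Dyson classes, any sample geometry, and any channel transparencies, with coinciding or perfect transparencies understood as limits.
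\end{abstract}

\maketitle

\section{Introduction}

When a disordered sample is opened to a lead, its energy levels move into the lower half-plane and become poles of the scattering matrix. The distance of a pole from the real axis sets the decay rate of the corresponding state. The distribution of these widths is a basic observable of chaotic and disordered scattering; see Ref.~\cite{FyodorovSavin} for a recent review.

For a small grain, the distribution was found by Fyodorov and Sommers \cite{FS} in the unitary class and by Sommers, Fyodorov, and Titov \cite{SFT} in the orthogonal class. Fyodorov, Skvortsov, and Tikhonov \cite{FST} treated extended samples of unitary symmetry, starting from the density of eigenvalues of the reaction matrix \cite{FyodorovK}. Kurilov and Ostrovsky \cite{KO} then obtained one formula for all three classes, any geometry, and any coupling. It is the overlap of a function $\Psi$, which describes the closed sample, with the discontinuity of an explicit function $\Gamma$, which describes the contact.

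The derivation in Ref.~\cite{KO} is the only one of this generality known to us. It represents the averaged logarithm of the scattering determinant by an integral over a counting field. The integrand is expanded in zonal spherical functions of the sigma-model manifold. This requires the explicit form of these functions and their completeness in each of the three classes. The counting-field integral of every harmonic is evaluated and compared with the jump of that harmonic across a branch cut. The two agree, after an extra symmetrization in the symplectic class, and the series can be resummed.

In this paper we reach the formula directly. The squared modulus of a resolvent trace behaves as $|z-z_k|^{-2}$ near each eigenvalue $z_k$. Its average therefore diverges logarithmically, with a coefficient proportional to the eigenvalue density. In the sigma model, the cutoff can be placed in a single hyperbolic angle. The coefficient of the logarithm is then given by an integral over an ordinary hyperboloid, and this integral produces the discontinuity of $\Gamma$. No spherical function appears and no Grassmann integral has to be evaluated.

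Several ingredients have earlier sources. Counting zeros by the squared derivative of a determinant is the Kac-Rice method, developed for non-Hermitian matrices in Ref.~\cite{KacRice}. The logarithmic divergence of a regularized inverse determinant was studied by Fyodorov and Khoruzhenko \cite{FK}. Our cutoff is Nazarov's counting field \cite{Nazarov,Rejaei}, which Ref.~\cite{KO} brought to this problem. The hyperboloid integral is a real-space counterpart of the jump relation for Legendre functions used in Ref.~\cite{KO}; related convolutions on hyperboloids appear in Ref.~\cite{FarautViano}. Our contribution is to combine these ideas so that the harmonic analysis is not needed.

Our result, like that of Ref.~\cite{KO}, is a statement within the sigma model. We treat the standard mapping onto this model as an identity and do not estimate its corrections. Section~\ref{Sec:formalism} states this mapping, our two regularity assumptions, and the textbook formulas that we use. In Sec.~\ref{Sec:log} we relate the density of poles to a logarithmic singularity. In Sec.~\ref{Sec:sigma} we compute the singularity and arrive at the result, Eq.~(\ref{result}). Section~\ref{Sec:summary} is a summary. The hyperboloid integral is evaluated in the Appendix.

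\section{General formalism}
\label{Sec:formalism}

\subsection{Statement of the problem}

Let $H$ be the Hamiltonian matrix of a closed sample of arbitrary shape. A matrix $W$ with $M$ columns couples it to $M$ channels, and $V=WW^\dag$. At the complex energy $z=E+i\eta$, the scattering matrix is \cite{VWZ}
\begin{gather}
 S=\frac{1-iY}{1+iY},\qquad Y=W^\dag(z-H)^{-1}W,\\
 \det S=\frac{Z_-(z)}{Z_+(z)},\qquad Z_\pm(z)=\det(z-H\pm iV).
\end{gather}
For $\eta>0$, the eigenvalues $R_1,\dots,R_M$ of $S^\dag S$ lie in $[0,1]$. The zeros $z_k=E_k+i\eta_k$ of $Z_-$ are the complex conjugates of the poles. We want the distribution of widths
\begin{equation}
 \rho(\eta)=\Delta\Bigl\langle\sum_k\delta(E-E_k)\,\delta(\eta-\eta_k)\Bigr\rangle,
 \label{rho}
\end{equation}
where $\Delta$ is the mean level spacing. Kramers partners are counted separately in this sum, in $\Delta$, and in $M$. We denote the Kramers multiplicity by $m$, so that $m=2$ in the symplectic class and $m=1$ otherwise.

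\emph{Assumption (i).} With probability one, $H+iV$ is diagonalizable and its eigenvalues are exactly $m$-fold.

This is the generic situation. Any further degeneracy is an algebraic condition on the on-site potentials, and it fails when they are large and well separated. It therefore has probability zero if the potentials have a joint density.

\subsection{Nonlinear sigma model}

The sigma-model field is a supermatrix $Q=T^{-1}\Lambda T$ of size $4s$, with $s=1$ in the unitary class and $s=2$ otherwise \cite{Efetov}. Here $\Lambda=\tau_3$, and the Pauli matrices $\tau_i$ act in the retarded-advanced (RA) space. Note that $Q^2=1$ and $\str Q=0$. We fix the field at the contact and integrate over the rest of the sample:
\begin{multline}
 \Psi_j(Q)=\int_{Q(0)=Q}DQ(\mathbf r)\\
 \times\exp\Bigl\{\frac{\pi\nu}{4s}\int d\mathbf r\,
 \str\bigl[D(\nabla Q)^2-4(\eta\Lambda-ij)Q\bigr]\Bigr\}.
 \label{Psi}
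\end{multline}
In this expression $\nu$ is the density of states, $D$ is the diffusion constant, and $j$ is a constant source matrix. We write $\Psi=\Psi_{j=0}$.

\emph{Assumption (ii).} The function $\Psi_j(Q)$ is smooth in $Q$ and in $j$ near $j=0$. Together with its derivatives, it decays faster than any power of the noncompact entries of $Q$, locally uniformly in $\eta>0$.

This is automatic when the path integral is defined on a finite lattice. The $\eta$ term damps every site exponentially, the gradient term only adds damping, and the Grassmann variables produce polynomial factors.

The disorder average is given by \cite{Efetov,VWZ}%
\footnote{As usual, the smooth real part of $\langle\tr(z-H)^{-1}\rangle$ is omitted. Keeping it shifts $Z_-'/Z_-$ in Eq.~(\ref{X}) by a constant, which does not affect Eq.~(\ref{count}).}
\begin{multline}
 \bigl\langle\sdet^{-1/s}(E+j+i\eta\Lambda-H+iVQ')\bigr\rangle\\
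 =\int dQ\,\Psi_j(Q)\,\Gamma(Q,Q'),
 \label{map}
\end{multline}
with the contact weight
\begin{equation}
 \Gamma(Q,Q')=\prod_{n=1}^M\sdet^{-1/(2s)}\bigl(g_n+\tfrac12\{Q,Q'\}\bigr).
 \label{Gamma}
\end{equation}
The channel transparencies $T_n$ enter through $g_n=2/T_n-1$. The most familiar case of Eq.~(\ref{map}) is $Q'=\Lambda$. Its derivation is the same for any point $Q'$ of the manifold, because the bosonic block of $\Lambda Q'$ is positive and keeps the Gaussian integrals convergent. At the saddle point the self-energy is proportional to $Q$. Channel $n$ then contributes $\sdet^{-1/s}(Q+t_nQ')$, where $t_n$ is a rescaled eigenvalue of $V$. Squaring the argument gives Eq.~(\ref{Gamma}) with $2g_n=t_n+1/t_n$.

The poles depend continuously on $W$. It is therefore enough to consider \emph{generic couplings}: all $g_n>1$, with no coincidences apart from Kramers pairs. We return to the other couplings at the end of Sec.~\ref{Sec:sigma}.

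\subsection{Polar coordinates}

\begin{table*}
\caption{The three Wigner-Dyson classes. In all cases $\lB>1$ and $-1<\lF<1$. The polynomial $P$ is defined in Eq.~(\ref{P}), and $d$ is the dimension of the hyperboloid with radial variable $\lB$.}
\label{Tab}
\begin{ruledtabular}
\begin{tabular}{lcccccc}
Class & $s$ & $m$ & $d$ & Third variable & $J(\lambda)$ & $\Gamma(\lB,\lF)$\\
\hline\\[-6pt]
unitary & 1 & 1 & 2 & none &
$\dfrac{1}{(\lB-\lF)^2}$ &
$\displaystyle\prod_{n=1}^M\frac{g_n+\lF}{g_n+\lB}$\\[12pt]
orthogonal & 2 & 1 & 2 & $\lambda_2=\cosh\theta_2>1$ &
$\dfrac{1-\lF^2}{P(-\lB,\lF,\lambda_2)^2}$ &
$\displaystyle\prod_{n=1}^M\frac{g_n+\lF}{\sqrt{P(g_n,\lB,\lambda_2)}}$\\[12pt]
symplectic & 2 & 2 & 4 & $\lambda_2=\cos\theta_2\in(\lF,1)$ &
$\dfrac{\lB^2-1}{P(-\lB,\lF,\lambda_2)^2}$ &
$\displaystyle\prod_{n=1}^M\frac{\sqrt{P(g_n,\lF,\lambda_2)}}{g_n+\lB}$\\[10pt]
\end{tabular}
\end{ruledtabular}
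\end{table*}

In Efetov's parametrization, $Q=U^{-1}Q_\lambda U$. The matrix $U=\operatorname{diag}(U_\text{R},U_\text{A})$ runs over the connected supergroup $K$ of rotations that commute with $\Lambda$. The radial variables are $\lB=\cosh\theta_\text{B}$, $\lF=\cos\theta_\text{F}$, and, for $s=2$, a third variable $\lambda_2$. The functions $\Psi(Q)$ and $\Gamma(Q,\Lambda)$ depend on these variables only. We denote the latter by $\Gamma(\lB,\lF)$, leaving $\lambda_2$ implicit. Table~\ref{Tab} lists this function and the Jacobian $J$ in terms of
\begin{equation}
 P(a,b,c)=a^2+b^2+c^2+2abc-1.
 \label{P}
\end{equation}

We use two textbook results. The first is the integration formula \cite{Efetov,VWZ,MMZ}
\begin{equation}
 \int dQ\,f(Q)=f(\Lambda)+\int d\lambda\,J(\lambda)\int dU\,f(U^{-1}Q_\lambda U).
 \label{polar}
\end{equation}
It holds for $f$ with sufficiently many continuous, rapidly decaying derivatives, and $dU=dU_\text{R}\,dU_\text{A}$ is a suitably normalized invariant measure. The second is Efetov's two-point function of a closed small grain \cite{Efetov},
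\begin{equation}
 \bigl\langle|\tr(z-H)^{-1}|^2\bigr\rangle
 =\frac{\pi^2}{\Delta^2}+\frac s4\int d\lambda\,J(\lambda)\,\frac{\partial^2\Psi_\text{0D}}{\partial\eta^2},
 \label{closed}
\end{equation}
where $\Psi_\text{0D}=\exp[-\pi\eta\str(\Lambda Q)/(s\Delta)]$. It serves only to fix one constant.

When the Grassmann variables are set to zero, the bosonic block of $Q$ is linear in a point $y=(y_0,\mathbf y)$ of the hyperboloid
\begin{equation}
 \mathbb H^d:\quad y\cdot y=y_0^2-\mathbf y^2=1,\qquad y_0=\lB\ge1,
\end{equation}
with $d=2$ or $4$, see Table~\ref{Tab}. In the orthogonal class, this block is the tensor product of two such $2\times2$ matrices. The second factor describes another copy of $\mathbb H^2$ with radial variable $\lambda_2$. The bosonic part of $K$ acts on $\mathbf y$ by rotations.

\section{Resonances as a logarithmic singularity}
\label{Sec:log}

\subsection{Regularized resolvent trace}

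We take $Q'$ with no Grassmann entries and with the bosonic and fermionic blocks
\begin{equation}
 Q'_\text{B}=q=\mu\tau_3-i\sqrt{\mu^2-1}\,\tau_1,\qquad Q'_\text{F}=-\tau_3,
 \label{Qprime}
\end{equation}
each repeated $s$ times. Here $\mu=2\kappa-1\ge1$. The bosonic block corresponds to a point $y'\in\mathbb H^d$ with $y_0'=\mu$, and to the origin of the second hyperboloid in the orthogonal class. We choose the source $j=j_\text{R}\Pi_\text{R}+j_\text{A}\Pi_\text{A}$, where $\Pi_\text{R,A}$ project on the retarded and advanced fermionic components. The quantity averaged in Eq.~(\ref{map}) is then $Z_-(z+j_\text{R})\,Z_+(\bar z+j_\text{A})/Z_\kappa$, with
\begin{equation}
 Z_\kappa=\det(E+i\eta\tau_3-H+iVq).
\end{equation}

To evaluate this determinant, put $\hat Y=\operatorname{diag}(Y,Y^\dag)$. Since $q^2=1$ and the off-diagonal blocks of $q$ are scalars,
\begin{align}
 \frac{Z_\kappa}{|\det(z-H)|^2}
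 &=\det(1+i\hat Yq)=(-1)^M\det(q+i\hat Y)\notag\\
 &=\det\bigl[1+Y^\dag Y+i\mu(Y-Y^\dag)\bigr].
\end{align}
The last matrix equals $(1+iY)^\dag[\kappa+(1-\kappa)S^\dag S](1+iY)$. Hence $Z_\kappa=|Z_+|^2\prod_n[\kappa+(1-\kappa)R_n]$, while $|Z_-|^2=|Z_+|^2\prod_nR_n$.

Differentiating Eq.~(\ref{map}) once in each source, we obtain for $\kappa\ge1$
\begin{gather}
 \langle X_\kappa\rangle=\int dQ\,\Phi(Q)\,\Gamma(Q,Q'),\quad
 \Phi=\frac{\partial^2\Psi_j}{\partial j_\text{R}\partial j_\text{A}}\Bigr|_{j=0},
 \label{XQ}\\
 X_\kappa=\frac{|Z_-'|^2}{Z_\kappa}
 =\Bigl|\frac{Z_-'}{Z_-}\Bigr|^2\prod_{n=1}^M\frac{R_n}{\kappa+(1-\kappa)R_n}.
 \label{X}
\end{gather}
Here $Z_-'/Z_-=\tr(z-H-iV)^{-1}=\sum_k(z-z_k)^{-1}$. For $\operatorname{Re}\kappa>0$ we have $|X_\kappa|\le X_1/\min(1,\operatorname{Re}\kappa)^M$. Thus $\langle X_\kappa\rangle$ is analytic in this half-plane, and Eq.~(\ref{XQ}) determines it there.

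\subsection{Counting the poles}

Let $\varphi(z)\ge0$ be smooth, with compact support in the upper half-plane. Fix a sample and let $\kappa\to+0$. Near a zero $z_k$, the first factor in Eq.~(\ref{X}) is $m^2|z-z_k|^{-2}$ up to an integrable term. The product over $n$ lies between $(1+\kappa/R)^{-M}$ and $\min(1,R/\kappa)$, where $R=\|S^{-1}\|^{-2}$ is the smallest of the $R_n$. By assumption (i), the matrix $S^{-1}=1+2iW^\dag(z-H-iV)^{-1}W$ has a simple pole at $z_k$, so $R$ is of order $|z-z_k|^2$. Both bounds thus cut off the singularity at $|z-z_k|\sim\sqrt\kappa$. Since each zero occurs $m$ times in the sum over $k$,
\begin{equation}
 \int d^2z\,\varphi X_\kappa=\pi m\ln\frac1\kappa\,\sum_k\varphi(z_k)+O(1).
 \label{sample}
\end{equation}

To average this relation we need a bound uniform in $\kappa$. Put $b=\det S$ and $\epsilon=\kappa^M$. The product in Eq.~(\ref{X}) is at most $\min(1,|b|^2/\epsilon)$, and therefore
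\begin{equation}
 X_\kappa\le\frac{4|b'|^2}{|b|^2+\epsilon}+2\Bigl|\frac{Z_+'}{Z_+}\Bigr|^2.
\end{equation}
The first term equals $4\partial_z\partial_{\bar z}\ell(|b|^2)$, where $t\ell'(t)=\ln(1+t/\epsilon)$ and $\ell(1)=0$. For $t\le1$ we have $|\ell(t)|\le\ln(1+1/\epsilon)\,|\ln t|$. Now move the two derivatives onto $\varphi$. For $\kappa\le1/2$, the left-hand side of Eq.~(\ref{sample}) divided by $\ln(1/\kappa)$ is then at most a constant times the integral of $-\ln|b|+|Z_+'/Z_+|^2$ over the support of $\varphi$. This integral is bounded uniformly in the positions of the zeros. Dominated convergence gives
\begin{equation}
 \rho(\eta)=\frac{\Delta}{\pi m}\lim_{\kappa\to+0}\frac{\langle X_\kappa\rangle}{\ln(1/\kappa)},
 \label{count}
\end{equation}
where both sides are understood to be integrated against $\varphi$.

\section{The singularity in the sigma model}
\label{Sec:sigma}

It remains to find the logarithmic term in Eq.~(\ref{XQ}). Formally, $\kappa=0$ means $y'=(-1,\mathbf 0)$ and $Q'=-\Lambda$. We will show that the coefficient of the logarithm is the same integral with $\Gamma(Q,-\Lambda)$ replaced by its discontinuity. For a function cut along $x\le-1$, we define
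\begin{equation}
 \disc\gamma(-\lambda)=\frac{\gamma(-\lambda-i0)-\gamma(-\lambda+i0)}{2\pi i}.
\end{equation}
This is a distribution supported on $\lambda\ge1$. If $\gamma$ is real for $x>-1$, it equals $-\pi^{-1}\operatorname{Im}\gamma(-\lambda+i0)$.

\subsection{Reduction to an ordinary hyperboloid}

Write $Q=T_0^{-1}e^{-\xi}\Lambda e^{\xi}T_0$, where $T_0$ is an ordinary group element and $\xi$ contains the Grassmann variables and anticommutes with $\Lambda$. This parametrization is regular everywhere. The invariant measure is $dT_0\,d\xi$ times a polynomial in $\xi$. Put $Q_0=T_0^{-1}\Lambda T_0$ and $A_n=g_n+\frac12\{Q_0,Q'\}$. Then
\begin{multline}
 \Gamma(Q,Q')=\Gamma(x,-\lF)\\
 \times\prod_n\sdet^{-1/(2s)}\bigl(1+\tfrac12A_n^{-1}\{Q-Q_0,Q'\}\bigr),
 \label{expand}
\end{multline}
where $x=y\cdot y'$ and the variables $y$, $\lF$, $\lambda_2$ refer to $Q_0$.

The expansion of the product in the nilpotent matrix $Q-Q_0$ terminates. The fermionic block of $A_n$ does not depend on $y'$ and is invertible because $g_n>1$. The bosonic block is $g_n+x$ in the unitary and symplectic classes. In the orthogonal class it is of first degree in $y'$, and its determinant is the square of
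\begin{equation}
 P(g_n,x,\lambda_2)=\prod_\pm\bigl[x+\cosh(\operatorname{arccosh}g_n\pm\theta_2)\bigr].
\end{equation}
Bringing all terms to a common denominator, we see that in every class $\Gamma(Q,Q')$ is a polynomial in $y'$ times
\begin{equation}
 \gamma(x)=\prod_i(x+a_i)^{-\beta_i},\qquad a_i\ge1,
 \label{gamma}
\end{equation}
with positive exponents whose sum is an integer. After integration over $\xi$, Eq.~(\ref{XQ}) becomes
\begin{equation}
 \langle X_\kappa\rangle=\int d\omega\int_{\mathbb H^d}dy\;p(y,y')\,\gamma(y\cdot y').
 \label{Xp}
\end{equation}
Here $\omega$ stands for the remaining commuting variables, on which $p$ and $a_i$ may depend. The function $p$ is a polynomial in $y'$. By assumption (ii), its coefficients are smooth and rapidly decaying. We will not need their explicit form.

The bosonic part of $K$ commutes with $j$ and so leaves $\Phi$ invariant. Hence the integral (\ref{Xp}) does not depend on the direction of $\mathbf y'$, and we may average $p$ over simultaneous orthogonal transformations of $\mathbf y$ and $\mathbf y'$. The result is a polynomial in $\mu$ and $\mathbf y\cdot\mathbf y'=y_0\mu-x$. In other words, it is a finite sum%
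\footnote{To see that the coefficients are smooth at $y_0=1$, take $\mathbf y=(t,0,\dots,0)$. By invariance, $p$ is a polynomial in $y_0'$, $\mathbf y'^2$, and $y_1'$. Its Taylor terms in $\mathbf y$ are invariant polynomials, so the coefficient of $(y_1')^k$ is $t^k$ times a smooth even function of $t$. Such a function is smooth in $t^2=y_0^2-1$ \cite{Whitney}.}
\begin{equation}
 p=\sum_{k,l}f_{kl}(y_0)\,x^k\mu^l
 \label{pf}
\end{equation}
with $f_{kl}$ smooth on $[1,\infty)$ and rapidly decaying.

\subsection{Analytic continuation}

The following fact is proved in the Appendix. Let $d=2$ or $4$. Let $f$ be smooth on $[1,\infty)$ and rapidly decaying with all its derivatives, and let $\gamma$ be a polynomial times a function of the form (\ref{gamma}). Then the integral below continues analytically in $\kappa=(y_0'+1)/2$ to $\operatorname{Re}\kappa>0$, and for $\kappa\to+0$
\begin{multline}
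 \int_{\mathbb H^d}dy\,f(y_0)\,\gamma(y\cdot y')\\
 =\frac c\kappa+\ln\frac1\kappa\int_{\mathbb H^d}dy\,f(y_0)\disc\gamma(-y_0)+O(1).
 \label{hyp}
\end{multline}
The constant $c$ and the remainder are bounded by a power of $\max a_i$ times a Schwartz seminorm of $f$.

We apply Eq.~(\ref{hyp}) to each term of Eq.~(\ref{pf}), using $\mu^l=(-1)^l+O(\kappa)$. The stated bounds allow integration over $\omega$. In the logarithmic term we have $\mu=-1$ and $x=-y_0$, so the sum reassembles into $p$ at $y'=(-1,\mathbf 0)$. Thus
\begin{gather}
 \langle X_\kappa\rangle=\frac C\kappa+L\ln\frac1\kappa+O(1),\\
 L=\int dQ\,\Phi(Q)\disc\Gamma(Q,-\Lambda),
 \label{L}
\end{gather}
where $\disc$ acts on the factor $\gamma$ in the expansion of Eq.~(\ref{expand}). The limit (\ref{count}) is finite, so $C=0$ and
\begin{equation}
 \rho(\eta)=\frac{\Delta}{\pi m}\,L.
 \label{rhoL}
\end{equation}

\subsection{Angular integration}

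The function $\Gamma(Q,-\Lambda)$ is invariant under $K$. In polar coordinates, the angular integral in Eq.~(\ref{L}) therefore acts on $\Phi$ alone.

A global rotation of the field in Eq.~(\ref{Psi}) gives $\Psi_j(U^{-1}QU)=\Psi_{UjU^{-1}}(Q)$. Since $\Phi$ is bilinear in the two projectors, integration over $U$ replaces $\Pi_\text{R}$ by $\int dU_\text{R}\,U_\text{R}\Pi_\text{R}U_\text{R}^{-1}$, and likewise for $\Pi_\text{A}$. By Schur's lemma, these integrals are multiples of the unit matrices $(1\pm\Lambda)/2$ of the retarded and advanced blocks. Because $\str Q=0$, the source $j_\text{R}(1+\Lambda)/2+j_\text{A}(1-\Lambda)/2$ only shifts $\eta$ by $-i(j_\text{R}-j_\text{A})/2$. The angular integral is thus a multiple of $\partial_\eta^2\Psi$, with a factor that depends only on the symmetry class. For a closed grain, $\int dQ\,\Phi=\langle|\tr(z-H)^{-1}|^2\rangle$ and $\Phi(\Lambda)=\pi^2/\Delta^2$. Equations (\ref{polar}) and (\ref{closed}) then fix this factor:
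\begin{equation}
 \int dU\,\Phi(U^{-1}Q_\lambda U)=\frac s4\,\frac{\partial^2\Psi(\lambda)}{\partial\eta^2}.
 \label{Schur}
\end{equation}

Equation~(\ref{polar}) applies to functions, whereas $\disc\Gamma$ is a distribution. We therefore first replace $\Gamma$ by its power $\Gamma^\alpha$, which has an expansion of the same type as Eq.~(\ref{expand}). Between its branch points, $\disc\Gamma^\alpha(Q,-\Lambda)$ is a constant times a branch of $\Gamma^\alpha(Q,-\Lambda)$. For large negative $\alpha$, it is thus a $K$-invariant function with as many continuous derivatives as we wish. It vanishes near $Q=\Lambda$ because $g_n>1$. Equations (\ref{polar}) and (\ref{Schur}) give
\begin{multline}
 \int dQ\,\Phi(Q)\disc\Gamma^\alpha(Q,-\Lambda)\\
 =\frac s4\int d\lambda\,J(\lambda)\,\frac{\partial^2\Psi}{\partial\eta^2}\,\disc\Gamma^\alpha(-\lB,-\lF).
 \label{alpha}
\end{multline}

The left-hand side is entire in $\alpha$, since so are the distributions $\prod_i(a_i-y_0\pm i0)^{-\beta_i}$ as functions of their exponents. The right-hand side is entire in the unitary and symplectic classes, because $J$ is smooth on the support $\lB\ge\min g_n>1$. In the orthogonal class, put $\lambda_\pm=\cosh(\theta_\text{B}\pm\theta_2)$. On the support we have $\lambda_+\ge\min g_n$, and hence $J\le\text{const}/(\lambda_--\lF)$. After integration over $\lF$, this leaves a logarithm at $\lambda_-=1$. The other singular factors are $|g_n-\lambda_\pm|^{-\alpha/2}$. For generic couplings, their product is integrable in the variables $\theta_\text{B}\pm\theta_2$ when $\operatorname{Re}\alpha<2$. In all classes, Eq.~(\ref{alpha}) therefore continues to $\alpha=1$, where its left-hand side is $L$.

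Substituting into Eq.~(\ref{rhoL}), we arrive at the following statement. \emph{Within the sigma model (\ref{map}) and under assumptions (i) and (ii), in every Wigner-Dyson class and for every geometry, the distribution of resonance widths is}
\begin{subequations}
\label{result}
\begin{gather}
 \rho(\eta)=\frac{\Delta}{4\pi}\int d\lambda\,J(\lambda)\,\frac{\partial^2\Psi(\lambda)}{\partial\eta^2}\,\tilde\Gamma(\lambda),\\
 \tilde\Gamma(\lambda)=-\frac w\pi\operatorname{Im}\Gamma(-\lB+i0,-\lF),\qquad w=\frac sm.
\end{gather}
\end{subequations}
\emph{For generic couplings the formula holds as written. For all other $g_n\ge1$ it holds as a limit from generic couplings.} The limit exists, as a distribution in $\eta$, because the poles in Eq.~(\ref{rho}) are continuous in the couplings.

The factor $w$ equals $1$, $2$, and $1$ in the unitary, orthogonal, and symplectic classes, respectively. Equation~(\ref{result}) is thus the central result of Ref.~\cite{KO}, Eqs.~(40) and (42) there, written in the variables $\lambda$.

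Some limiting prescription is needed in any reading of this formula. For example, take a symplectic grain with $M=2$ and set $g_n=1$ from the outset. Integration over $\lB$ then leaves a nonintegrable factor $(\lambda_2-\lF)^{-2}$. For coinciding $g_n>1$ in the unitary and symplectic classes, the limit can be taken inside the integral and produces derivatives of delta functions.

\section{Summary and discussion}
\label{Sec:summary}

Working within the sigma model and under assumptions (i) and (ii), we have derived the Kurilov-Ostrovsky formula in three steps. The density of poles is the coefficient of a logarithm, Eq.~(\ref{count}). On a hyperboloid, this coefficient is obtained by replacing a kernel with its discontinuity, Eq.~(\ref{hyp}). The remaining angular integral is fixed by symmetry, Eq.~(\ref{Schur}).

Each step explains one feature of the result. The imaginary part of $\Gamma$ comes from the hyperboloid integral. The second derivative of $\Psi$ comes from the two resolvent traces. The factor $w$, found in Ref.~\cite{KO} class by class, is the constant $s$ in the level correlations of a closed grain divided by the Kramers multiplicity.

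As a simple check, consider a unitary grain with one channel. Then $\tilde\Gamma=(g-\lF)\,\delta(\lB-g)$, and Eq.~(\ref{result}) gives
\begin{equation}
 \rho(\eta)=\frac\pi\Delta\int_{-1}^1d\lF\,(g-\lF)\,e^{-2\pi\eta(g-\lF)/\Delta}.
\end{equation}
This is normalized to unity and agrees with Ref.~\cite{FS}. Explicit evaluations for grains of all three symmetries are given in Ref.~\cite{KO}, and we do not repeat them.

\appendix*

\section{The integral over the hyperboloid}

In this Appendix we prove Eq.~(\ref{hyp}). The sum of the exponents in Eq.~(\ref{gamma}) is an integer. Hence $\gamma$ is analytic outside the segment $[-\max a_i,-1]$ and has at most a pole at infinity. Cauchy's formula gives
\begin{equation}
 \gamma(x)=\text{polynomial}+\int da\,\frac{\disc\gamma(-a)}{a+x}.
 \label{Cauchy}
\end{equation}
Near the segment, $|\gamma(x)|$ grows at most as $|\operatorname{Im}x|^{-\sum_i\beta_i}$. The distribution $\disc\gamma(-a)$ therefore has bounded order, and its norm is at most a power of $\max a_i$. The polynomial in Eq.~(\ref{Cauchy}) contributes a polynomial in $\mu$. It suffices to prove Eq.~(\ref{hyp}) for $\gamma(x)=1/(a+x)$ with $a\ge1$, together with its derivatives in $a$ and with bounds polynomial in $a$. For this kernel, $\disc\gamma(-\lambda)=\delta(\lambda-a)$.

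Put $y_0=\lambda$ and normalize the measure as $dy=(\lambda^2-1)^{d/2-1}d\lambda\,d\Omega$ with $\int d\Omega=1$. We have $y\cdot y'=\lambda\mu-\sqrt{(\lambda^2-1)(\mu^2-1)}\cos\phi$, and the angle $\phi$ has weight $\sin^{d-2}\phi$. The angular integral is elementary. With $P=P(a,\lambda,\mu)$, the left-hand side $I_d$ of Eq.~(\ref{hyp}) becomes
\begin{subequations}
\label{Id}
\begin{align}
 I_2&=\int_1^\infty d\lambda\,\frac{f(\lambda)}{\sqrt P},\\
 I_4&=\int_1^\infty d\lambda\,f(\lambda)\,\frac{\sqrt P-a-\lambda\mu}{2\kappa(1-\kappa)}.
\end{align}
\end{subequations}
The roots of $P$ are $\mu=-a\lambda\pm\sqrt{(a^2-1)(\lambda^2-1)}\le-1$, and the singularity at $\kappa=1$ is removable. Both integrals are therefore analytic for $\operatorname{Re}\kappa>0$.

Now let $0<\kappa\le1/2$. Since $P=(\lambda+a\mu)^2+4(a^2-1)\kappa(1-\kappa)$, the square root is removed by the Euler substitution
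\begin{subequations}
\begin{align}
 \lambda+a\mu&=(a+1)v-(a-1)(1-\kappa)u,\\
 \sqrt P&=(a+1)v+(a-1)(1-\kappa)u,
\end{align}
\end{subequations}
where $u=\kappa/v$. It gives $d\lambda=\sqrt P\,dv/v$ and maps $\lambda>1$ onto $v>\kappa$ for every $a$. Eliminating $\kappa=uv$, we find that $\lambda$ is a polynomial:
\begin{equation}
 \lambda=1+(1-u)\bigl\{a-1+v\,[a+1-(a-1)u]\bigr\}.
\end{equation}
In the region $v\ge0$, $0\le u\le1$, $uv\le1/2$, it satisfies $\lambda\ge\max(1,2v)$. Hence $h(v,u)=f(\lambda)$ is smooth in this region and decays rapidly in $v$ with all its derivatives. At the origin, $h(0,0)=f(a)$.

Along the curve $uv=\kappa$ we then have
\begin{subequations}
\label{three}
\begin{align}
 \int_\kappa^\infty\frac{dv}v\,h&=f(a)\ln\frac1\kappa+O(1),\label{e1}\\
 \int_\kappa^\infty\frac{dv}v\,v^2h&=\int_0^\infty dv\,v\,h(v,0)+O(\kappa),\label{e2}\\
 \int_\kappa^\infty\frac{dv}v\,u^2h&=\int_0^1du\,u\,h(0,u)+O(\kappa).\label{e3}
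\end{align}
\end{subequations}
The first line follows from $h-h(0,0)=O(u+v)$ for $v\le1$. The second follows from $v[h-h(v,0)]=O(\kappa)(1+v)^{-2}$. The third follows from $u[h-h(0,u)]=O(\kappa)$ and $dv/v=-du/u$.

For $d=2$, Eq.~(\ref{e1}) is already the required statement, with $c=0$. For $d=4$ we use $\int d\lambda\,f\sqrt P=\int Ph\,dv/v$ and
\begin{multline}
 P=2(a^2-1)\kappa(1-\kappa)\\
 +(a+1)^2v^2+(a-1)^2(1-\kappa)^2u^2.
\end{multline}
By Eq.~(\ref{e1}), the first term contributes $(a^2-1)f(a)\ln(1/\kappa)+O(1)$ to $I_4$. This is the logarithmic term of Eq.~(\ref{hyp}). The other two terms contribute $\text{const}/\kappa+O(1)$ by Eqs.~(\ref{e2}) and (\ref{e3}), and so does the term $a+\lambda\mu$ in Eq.~(\ref{Id}).

Finally, the limits of integration in Eqs.~(\ref{three}) do not depend on $a$. Every derivative $\partial_a^kh$ is smooth and rapidly decaying in the same region, with bounds given by a power of $a$ times a Schwartz seminorm of $f$. The expansions can therefore be differentiated in $a$ and inserted into Eq.~(\ref{Cauchy}). This proves Eq.~(\ref{hyp}) with the stated bounds.

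\end{document}
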